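\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\BR}{\mathrm{BayesRegret}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\env}{\mathcal{E}}
\newcommand{\e}{\epsilon}
\newcommand{\psrl}{\texttt{PSRL}}
\newcommand{\aq}{\texttt{AQ-UCB}}
\newcommand{\pooled}{\texttt{Pooled-PS}}
\newcommand{\tilted}{\texttt{Tilted-PS}}

\title{Posterior Sampling Can Be Exponentially Slower than Optimism\\
with Aggregated States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the regret guarantee of optimistic Q-learning with aggregated states does not transfer to posterior sampling. With horizon $H$, $M$ aggregate states, $K$ episodes and aggregation error $\e$, the former incurs regret $\tO(\sqrt{H^5MK}+\e HK)$. Posterior sampling, with a correct prior and exact inference, can lose a constant per period for exponentially many episodes, even if $\e=0$ and all action gaps are at least $1/2$. We determine its worst-case Bayesian regret for every number of actions, up to factors polynomial in $H$, $M$ and $\log K$, and show that it can amplify $\e$ by a factor of nearly $\sqrt M$. The cause is the use of a single sample throughout an episode. Redrawing the sample at each stage, conditionally on the last aggregate state, restores polynomial regret and a per-period loss of order $\e$. A tilted form of redrawing attains Bayesian regret $\tO(\sqrt{H^4MK})+\mathcal{O}(\e HK)$ for arbitrarily correlated priors.
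\end{abstract}

\section{Introduction}

An aggregated state representation partitions the state-action pairs of each stage into $M$ cells, within which optimal values differ by at most $\e$. Dong, Van Roy and Zhou \cite{dong2019} proved that this is enough for efficient reinforcement learning. Their optimistic Q-learning algorithm, \aq, incurs regret $\tO(\sqrt{H^5MK}+\e HK)$ over $K$ episodes of length $H$, however many states and actions there are and whatever the transition probabilities. In this paper we ask whether an agent who holds a prior over such environments can obtain a similar guarantee from posterior sampling for reinforcement learning (\psrl) \cite{strens2000,osband2013}. We show that it cannot, quantify the shortfall, and give two ways of sampling that do succeed.

There is good reason to expect a positive answer. Russo and Van Roy \cite{russo2014} showed how analyses of upper confidence bound algorithms turn into Bayesian regret bounds for Thompson sampling. Osband and Van Roy \cite[Theorem 1]{osband2017} extended this principle to \psrl, and Goo and Hong \cite{goo2026} have recently obtained minimax optimality results for that algorithm. The familiar examples in which Thompson sampling has poor Bayesian regret involve informative actions that optimistic algorithms overlook as well \cite{russo2018ids}. However, the transfer principle of \cite{osband2017} concerns algorithms that select an optimistic model from a confidence set, and \aq\ is not of this form. We prove that the distinction is worth an exponential factor. To our knowledge, this is the first exponential separation in Bayesian regret between \psrl\ and an optimistic algorithm, on a class of environments for which the latter is provably efficient.

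Existing guarantees for randomized exploration do not settle the question. Chen et al.\ \cite{chen2025} study randomized value iteration with aggregated states, using tuned Gaussian noise and an added bonus, and state a single-agent bound of $\tO(H^{5/2}M\sqrt K)$ for $\e=0$. The model-free sampling method of Dann et al.\ \cite{dann2021} requires Bellman completeness, which aggregation does not provide. K-learning \cite{odonoghue2021} is analyzed for tabular problems with independent priors. Our positive results allow arbitrary correlations and place no condition on transitions. The stronger one has a leading term smaller than that of \cite{dong2019} by a factor $\sqrt H$, and smaller than that of \cite{chen2025} by $\sqrt{HM}$, although it bounds Bayesian rather than worst-case regret.

A second issue is the loss due to aggregation error. A main message of \cite{dong2019} is that this loss need not exceed $\mathcal O(\e)$ per period. We show that \psrl\ can lose nearly $\e\sqrt M$ per period, even when there are two actions and only states are aggregated. Amplification by the square root of the dimension is unavoidable for general linear features \cite{lattimore2020}. Here it is avoidable, and both of our sampling rules avoid it without knowing $\e$.

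\section{Problem Formulation}

We consider episodic Markov decision processes (MDPs) with a finite state space, $A$ actions, horizon $H$ and a fixed initial state $s_1$. At stage $h\in[H]=\{1,\dots,H\}$ the agent observes $s_h$, takes an action $a_h$, and receives a reward $r_h\in[0,1]$. An MDP $\env$ specifies the law of $(r_h,s_{h+1})$ given $(h,s_h,a_h)$, where $s_{H+1}$ is a dummy state. We write $Q_h^*$ and $V_h^*$ for its optimal value functions. In constructions we list the states of each stage separately; padding with copies gives a common state space.

The agent knows maps $\phi_h$ from state-action pairs to the set $[M]$ of aggregate states, which we also call cells. We write $m_h=\phi_h(s_h,a_h)$.

\begin{definition}[\cite{dong2019}]
The maps $\{\phi_h\}$ form an $\e$-error aggregation of an MDP if $\phi_h(s,a)=\phi_h(s',a')$ implies $|Q_h^*(s,a)-Q_h^*(s',a')|\le\e$.
\end{definition}

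The true MDP is drawn from a prior known to the agent. We call it an \emph{$\e$-error prior} if $\{\phi_h\}$ is an $\e$-error aggregation of every MDP in its support. To avoid measure-theoretic distractions, priors and reward distributions have finite support. None of our upper bounds depends on the sizes of these supports. With $r_h^k$ the reward at stage $h$ of episode $k$, performance is measured by
\[
\BR(K)=\E\sum_{k=1}^K\Big(V_1^*(s_1)-\sum_{h=1}^Hr_h^k\Big).
\]

A \emph{table} $g$ assigns a number $g_h(m)\in[0,H-h+1]$ to each stage and cell. Its state values and temporal differences are
\[
V_h^g(s)=\max_ag_h(\phi_h(s,a)),\qquad
\delta_h(g)=g_h(m_h)-r_h-V_{h+1}^g(s_{h+1}),
\]
with $V^g_{H+1}=0$. The table $q$ of an MDP is given by $q_h(m)=\min\{Q_h^*(s,a):\phi_h(s,a)=m\}$, and by $0$ on empty cells. Both $Q_h^*(s,a)-q_h(\phi_h(s,a))$ and $V_h^*(s)-V_h^q(s)$ lie in $[0,\e]$. The Bellman equation therefore gives
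\begin{equation}\label{eq:bellman}
\Big|\E\big[\delta_h(q)\ \big|\ \env,\ \text{everything up to and including }a_h\big]\Big|\le\e .
\end{equation}
Greedy choices break ties by the smallest action index. Logarithms are natural unless marked otherwise, and $C$ denotes an absolute constant.

\section{Algorithms}

At the start of each episode, \psrl\ draws an MDP from the posterior. It then acts greedily with respect to the optimal state-action values of that MDP until the episode ends. We compare it with the two rules in Algorithm~\ref{alg}, which draw a new table at every stage.

\begin{algorithm}[ht]
\caption{One episode of \pooled\ or \tilted}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $g^1$ from the posterior distribution of the table $q$
\FOR{stage $h=1,\dots,H$}
\STATE Take the action $a_h$ that maximizes $g^h_h(\phi_h(s_h,a))$, and observe $r_h,s_{h+1}$
\STATE \pooled: draw $g^{h+1}$ from $\nu_h(\cdot\mid m_h)$, defined in \eqref{eq:pool}
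\STATE \tilted: let $\rho$ be the posterior of $q$ given all observations so far, and draw $g^{h+1}=g$ with probability proportional to $\rho(g)\exp\big(g_h(m_h)/\tau\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\pooled\ uses the kernels
\begin{equation}\label{eq:pool}
\nu_h(g\mid m)=\Prob\big(g^h=g\ \big|\ m_h=m,\ \text{earlier episodes}\big).
\end{equation}
The probability averages over the unknown MDP as well as the agent's draws. It is determined by the posterior and by $\nu_1,\dots,\nu_{h-1}$, so the definition is not circular. One may picture a large population of agents, each with its own sample and its own MDP drawn from the posterior, in which agents that have just used the same cell shuffle their samples.

By \eqref{eq:pool}, $g^{h+1}$ has the same law as $g^h$. Thus, like \psrl, this rule acts at every stage on an exact sample from the posterior held at the start of the episode. When $\e=0$, the two differ \emph{only in how the samples of different stages are coupled}. Some coupling is needed, since independent draws at each stage are known to cause exponentially slow exploration \cite{russo2018tutorial}.

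\tilted\ has a temperature parameter $\tau>0$ and favors tables that rate the last cell highly. Exponential tilting toward high values is the idea of Feel-Good Thompson sampling \cite{zhang2022,dann2021}. There the tilt is applied once per episode, to the value of the initial state. Here it moves with the agent. Both rules assume access to exact posterior computations, and we make no claim about their running time.

\section{Main Results}

Our first theorem is the exponential separation.

\begin{theorem}\label{thm:exp}
For every $n\ge2$ there is a $0$-error prior with $H=2n+1$, $A=n$ and $M=4n^2$, under which every suboptimal action has $V_h^*(s)-Q_h^*(s,a)\ge1/2$, and \psrl\ has
\[
\BR(K)\ge HK/10\qquad\text{for all }K<2^n.
\]
The same bound holds for every algorithm that, in each episode, follows the greedy policy of some MDP in the support of the prior.
\end{theorem}

Under this prior, the bound of \cite{dong2019} for \aq\ is $\tO(n^{7/2}\sqrt K)$. The last sentence of the theorem shows that it does not help to reweight the posterior, to use the best of several samples, or to select the most optimistic MDP in the support.

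The example has a growing number of actions, a quantity to which \aq\ is insensitive. The next theorem determines how \psrl\ depends on it.

\begin{theorem}\label{thm:rate}
Let $H\ge2$, $M\ge3$ and $2\le A\le M$, and set
\[
N=\min\Big\{A^{H-1},\ \max_{j<A}\binom{M-1}{j}\Big\}.
\]
Let $\mathcal R(K)$ be the supremum of the Bayesian regret of \psrl\ over all finite state spaces, aggregations and $0$-error priors with these parameters. For all $K\ge1$,
\[
\tfrac1{32}\min\{K,\sqrt{NK}\}\ \le\ \mathcal R(K)\ \le\ CH^{5/2}M\log(HMK)\cdot\min\{K,\sqrt{NK}\}.
\]
\end{theorem}

Up to polynomial factors, \psrl\ thus behaves as though it faced a bandit with $N$ arms. For long enough horizons, $N$ has order $M^{A-1}$ when $A$ is fixed, and order $2^M/\sqrt M$ when $A=M$. In the instances that give the lower bound, transitions are known and deterministic, and no observation of \psrl\ ever rules out its sample. Discarding refuted samples in mid-episode is therefore no remedy either.

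Call an aggregation a \emph{state aggregation} if it has the form $\phi_h(s,a)=(\psi_h(s),a)$. In this special case \psrl\ has polynomial regret when $\e=0$, but it is fragile when $\e>0$.

\begin{theorem}\label{thm:eps}
For every state aggregation and every $\e$-error prior, \psrl\ satisfies
\[
\BR(K)\le C\sqrt M\,\Big(\sqrt{H^5MK\log(HK+1)}+\e HK\Big).
\]
Conversely, let $p$ be a prime, let $1\le\ell<H$ be an integer, and let $0<\e\le\ell/(2p)$. There are a state aggregation with $A=2$ and $M=2p^2$, and an $\e$-error prior, under which \psrl\ has
\[
\BR(K)\ge\frac{p}{8\ell^2}\cdot\e HK\qquad\text{for all }K<2^\ell .
\]
\end{theorem}

Taking $\ell$ of order $\log K$ shows that the coefficient $\sqrt M$ of $\e HK$ is tight up to a factor of order $\log^2K$. Our last two theorems show that redrawing the sample removes both defects.

\begin{theorem}\label{thm:pool}
For every $\e$-error prior, \pooled\ satisfies
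\[
\BR(K)\le2\sqrt{H^5M^2K\log(HK+1)}+2H+\e(H+1)K .
\]
\end{theorem}

\begin{theorem}\label{thm:tilt}
Let $M\ge2$. For every $\e$-error prior, \tilted\ with $\tau=H\sqrt{M/K}$ satisfies
\[
\BR(K)\le\big(4+4\log M+8\lceil\log_2K\rceil^2\big)\sqrt{H^4MK}+2\e(H+1)K .
\]
\end{theorem}

Neither bound involves the number of states or actions, and \pooled\ has no tuning parameter. The leading term of Theorem~\ref{thm:tilt} equals, up to logarithms, the rate that Jin et al.\ \cite{jin2018} obtain for tabular Q-learning with Bernstein bonuses. It is within a factor $\tO(\sqrt H)$ of the lower bound $\Omega(\sqrt{H^3MK})$ in \cite[Theorem 2]{dong2019}. We do not know whether the additional factor $\sqrt{HM}$ in Theorem~\ref{thm:pool} is necessary for \pooled.

\section{Proof of Theorem \ref{thm:exp} and Outline of the Other Proofs}

An agent that follows one sample for a whole episode reveals that sample through its actions, and the state can record it. The MDP can then offer exactly those cells that the sample considers worthless. Almost every other hypothesis values one of them highly, but the agent declines them all and learns next to nothing. The difficulty is to record exponentially many samples while keeping $Q^*$ constant on a few cells. We first do this in full, and then outline the remaining proofs, which are given in the appendices.

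\subsection{The Construction}

Let $\theta$ be uniform on $\{0,1\}^n$. The MDP $\env_\theta$ has action set $[n]$ and three phases.
\begin{itemize}
\item \emph{Questions, stages $1,\dots,n$.} The parity of $a_h$ is the answer $x_h\in\{0,1\}$. The state at stage $h$ consists of $x_1,\dots,x_{h-1}$ and, if $h>1$, a marker $i\in[h-1]$. After answer $h$, the marker moves to $h$ with probability $1/h$ and otherwise stays put. After stage $n$, the agent enters a \emph{prize} state if $x=\theta$, and the \emph{offer} state $(x,i)$ otherwise.
\item \emph{Offer, stage $n+1$.} In the prize state every action leads to \emph{win}. In state $(x,i)$, action $i$ is safe and leads to \emph{draw}. An action $j\ne i$ is risky. It leads to \emph{win} if $\theta_i=x_i$ and $\theta_j\ne x_j$, and to \emph{lose} otherwise.
\item \emph{Payoff, the last $n$ stages.} The states win, draw and lose are absorbing and pay $1$, $1/2$ and $0$ per stage. All earlier rewards are zero.
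\end{itemize}

\subsection{The Aggregation Is Exact}

Three cells suffice in the payoff phase. At stage $n+1$, the value of a risky action is determined by $(i,x_i,j,x_j)$. We use these $4n(n-1)$ tuples as cells, together with one cell for the safe actions and one for the prize state. All values at this stage lie in $\{0,n/2,n\}$.

Consider an offer state with $x\ne\theta$. If $\theta_i=x_i$, then some $j\neq i$ has $\theta_j\ne x_j$, so the state has value $n$. Otherwise it has value $n/2$. The prize state has value $n$. Hence, \emph{whether or not $x=\theta$}, finishing the questions with answers $x$ and marker $i$ is worth
\[
\tfrac n2\big(1+\ind\{\theta_i=x_i\}\big).
\]
A marker that is at $i$ at the start of stage $h$ ends at $i$ with probability $(h-1)/n$, and at each of $h,\dots,n$ with probability $1/n$, whatever the answers. It is therefore optimal to answer all later questions correctly, and the optimal value of answering $x_h$ at stage $h\le n$ is
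\begin{equation}\label{eq:quiz}
\tfrac n2+\tfrac12\Big((h-1)\ind\{\theta_i=x_i\}+\ind\{\theta_h=x_h\}+n-h\Big).
\end{equation}
We use $(i,x_i,x_h)$ as the cell, or just $x_1$ if $h=1$. These cells do not depend on $\theta$, there are at most $4n^2$ per stage, and they form a $0$-error aggregation of every $\env_\theta$. Every positive action gap is at least $1/2$.

\subsection{Concluding the Proof}\label{sec:guess}

By \eqref{eq:quiz}, $V_1^*(s_1)=n$, and the greedy policy of $\env_{\hat\theta}$ answers $x=\hat\theta$. If $\hat\theta\ne\theta$, it reaches an offer state $(\hat\theta,i)$. In $\env_{\hat\theta}$ every risky action at that state loses, so the policy takes the safe action and earns $n/2$. The trajectory depends on $\theta$ only through the fact that $\theta\ne\hat\theta$.

Fix the algorithm's internal randomness and the marker moves, and let $\hat\theta^1,\hat\theta^2,\dots$ be its guesses when all previous guesses were wrong. This list does not depend on $\theta$. The guess in episode $k$ can be right only if $\theta\in\{\hat\theta^1,\dots,\hat\theta^k\}$, which has probability at most $k/2^n$. For $K<2^n$, the expected number of wrong guesses is thus at least $\sum_{k\le K}(1-k/2^n)\ge K/2$. The regret is at least $nK/4\ge HK/10$. \qed

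\subsection{The Remaining Theorems}

The lower bounds in Theorems~\ref{thm:rate} and~\ref{thm:eps} again make the agent spell out its sample. In the first, samples correspond to subsets of cells, none of which contains another. In the second, they correspond to sets of states with small pairwise intersections, and the aggregation error absorbs the intersections. The upper bounds compare regret with information gain, as in \cite{russo2016}.

For Theorem~\ref{thm:pool}, regret is bounded by a sum of temporal differences of the redrawn samples. Given the last cell, such a sample is independent of the transition, so the MDP can no longer tailor the transition to it. A cell used with probability $\mu$ carries a $\mu$-fraction of the posterior, and a large temporal difference in that cell is evidence about this whole fraction.

For Theorem~\ref{thm:tilt}, we track $\tau\log\E\,e^{q_h(m)/\tau}$ under the posterior. These quantities are optimistic under a tilted law of the observations. The divergence between the true and tilted laws is proportional to the expected decrease of the quantity for the visited cell, so it cannot remain large.

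\appendix

\section{Proof of Theorem \ref{thm:rate}}

We begin with notation that is also used in Appendix~\ref{app:pool}. For a function $X$ of the true MDP, let $I_k(X)$ be the mutual information between $X$ and the record of episode $k$ (samples and trajectory), computed under the posterior at the start of that episode. If $X$ takes at most $e^L$ values, the chain rule and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:budget}
\E\sum_{k=1}^K\sqrt{I_k(X)}\le\sqrt{KL}.
\end{equation}
Following the quantization idea of \cite{dong2018}, let $\bar g$ denote the table $g$ rounded down to multiples of $1/K$. Then $|\delta_h(\bar g)-\delta_h(g)|\le1/K$, so $\bar q$ satisfies \eqref{eq:bellman} with $\e'=\e+1/K$ in place of $\e$. For $X=\bar q$ we may take $L=HM\log(HK+1)$. Besides Pinsker's inequality, we use the standard bounds
\begin{equation}\label{eq:hell}
\KL(P\|P')\ge\sum_w\big(\sqrt{P(w)}-\sqrt{P'(w)}\big)^2,\qquad
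\mathrm{TV}(P,P')^2\le1-\Big(\sum_w\sqrt{P(w)P'(w)}\Big)^2,
\end{equation}
where $\mathrm{TV}$ is total variation distance.

\subsection{Lower Bound}

Let $j<A$ maximize $\binom{M-1}{j}$, and note that $N\ge2$. Choose distinct $j$-element sets $Z_1,\dots,Z_N\subseteq[M-1]$, distinct words $x^1,\dots,x^N\in[A]^{H-1}$, and a map $\iota:[A]^{H-1}\to[N]$ with $\iota(x^i)=i$. Put $\Delta=\frac18\min\{1,\sqrt{N/K}\}$, and let $\gamma\in(0,1/8]$ be a small number to be fixed below.

Let $\theta$ be uniform on $[N]$. In $\env_\theta$ the state is the sequence of actions taken so far. At stage $h<H$, action $a$ belongs to cell $a$ and pays a Bernoulli reward with mean $\frac12+\gamma\ind\{a=x_h^\theta\}$. At stage $H-1$ this mean is increased by $\Delta$ if the completed word $x$ has $\iota(x)=\theta$.

At stage $H$, in state $x$, we label $j$ of the actions with the elements of $Z_{\iota(x)}$. The action labeled $u$ belongs to cell $u$, and pays $\frac12+\Delta$ if $u\notin Z_\theta$ and $0$ otherwise. The other $A-j\ge1$ actions are safe. They belong to cell $M$ and pay $\frac12$.

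Since $Z_i\not\subseteq Z_\theta$ for $i\ne\theta$, we have $V_H^*(x)=\frac12+\Delta\ind\{\iota(x)\ne\theta\}$. This exactly offsets the increase at stage $H-1$. By backward induction, $Q_h^*(s,a)=c_h+\gamma\ind\{a=x_h^\theta\}$ for $h<H$, with constants $c_h$. The aggregation therefore has error zero.

When \psrl\ samples $\env_i$, it spells $x^i$ and then takes a safe action. If $i\ne\theta$, this last action has gap $\Delta$. Let $n_\theta$ count the episodes in which $\env_\theta$ is sampled, and let $\Prob_\theta$ be the law of the interaction with $\env_\theta$. Then
\[
\BR(K)\ge\Delta\Big(K-\frac1N\sum_\theta\E_\theta n_\theta\Big).
\]
We finish with the change of measure of \cite{auer2002}. Let $\Prob_0$ be the law of the same algorithm when all rewards before stage $H$ are fair coins. This is well defined, because all such observations have positive likelihood under every $\theta$. The divergence from $\mathrm{Bernoulli}(\frac12)$ to $\mathrm{Bernoulli}(\frac12+y)$ is $-\frac12\log(1-4y^2)\le3y^2$ for $0\le y\le\frac14$. Hence
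\[
\KL(\Prob_0\|\Prob_\theta)\le3(\Delta+\gamma)^2\E_0n_\theta+3\gamma^2HK\le3\Delta^2\big(\E_0n_\theta+K/N\big),
\]
where the second inequality holds for small enough $\gamma$ because $n_\theta\le K$. Since $\sum_\theta n_\theta=K$, Pinsker's and Jensen's inequalities yield
\[
\frac1N\sum_\theta\E_\theta n_\theta\le\frac KN+K\Delta\sqrt{3K/N}\le\frac{3K}4 .
\]
The regret is at least $\Delta K/4=\frac1{32}\min\{K,\sqrt{NK}\}$.

\subsection{Two Upper Bounds}

The \emph{menu} of a state $s$ at stage $h$ is the set of cells $\{\phi_h(s,a):a\in[A]\}$. The first lemma combines a factorization of the kind used in \cite{jiang2017} with the trace argument of \cite{russo2016}.

\begin{lemma}\label{lem:menu}
Suppose that each stage has at most $J$ distinct menus, and let $D=M+J+1$. For every $\e$-error prior, \psrl\ satisfies
\[
\BR(K)\le\sqrt{2H^5MDK\log(HK+1)}+(1+\sqrt D)(\e HK+H).
\]
\end{lemma}

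\begin{proof}
Fix episode $k$ and condition on the earlier ones. Let $\rho$ be the law of $\bar q$. Let $\hat Q,\hat V$ be the optimal value functions of the sampled MDP, and let $g$ be its rounded table. Then $g$ has law $\rho$ and is independent of $\bar q$, and $\E V_1^*(s_1)=\E\hat V_1(s_1)$. Since actions are greedy for $\hat Q$,
\begin{equation}\label{eq:tele}
\hat V_1(s_1)-\sum_hr_h=\sum_h\big(\hat Q_h(s_h,a_h)-r_h-\hat V_{h+1}(s_{h+1})\big)\le\sum_h\big(\delta_h(g)+\e'\big).
\end{equation}

Fix $h$. For tables $u,v$ in the support of $\rho$, put $G(u,v)=\E[\delta_h(v)\mid g=u]$. Every row $G(u,\cdot)$ is a linear combination of the $M$ coordinates $v_h(m)$, the maxima of $v_{h+1}$ over at most $J$ menus, and the constant function. So $G$ has rank at most $D$.

Let $T(u,v)$ be the total variation distance between the laws of the trajectory given $g=u$ and given $(g,\bar q)=(u,v)$. Under the latter law, $\delta_h(v)$ has mean in $[-\e',\e']$. As $|\delta_h(v)|\le H$, we get $|G(u,v)|\le\e'+2H\,T(u,v)$. Independence and Pinsker's inequality give $\sum_{u,v}\rho(u)\rho(v)T(u,v)^2\le I_k(\bar q)/2$.

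The trace of a matrix of rank at most $D$ is at most $\sqrt D$ times its Frobenius norm. Applying this to the matrix with entries $\sqrt{\rho(u)\rho(v)}\,G(u,v)$, we obtain
\[
\E\,\delta_h(g)=\sum_u\rho(u)G(u,u)\le\sqrt D\Big(\e'+H\sqrt{2I_k(\bar q)}\Big).
\]
Substitute into \eqref{eq:tele}, sum over episodes, and use \eqref{eq:budget}.
\end{proof}

\begin{lemma}\label{lem:tree}
For every $0$-error prior, \psrl\ satisfies $\BR(K)\le2\sqrt{H^3A^HMK\log M}$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the greedy policy of the true MDP. It is determined by the weak ordering of the cell values at each stage, so it takes at most $M^{HM}$ values. Fix episode $k$, condition on the earlier ones, and let $\rho$ be the law of $\Pi$.

For a trajectory $w$, let $\pi(w)\in\{0,1\}$ indicate whether its actions agree with the policy $\pi$. Let $\Lambda_\env(w)$ be the product of its reward and transition probabilities in $\env$. Define the following functions of $w$:
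\[
\Lambda=\E\Lambda_\env,\qquad\Lambda_\pi=\E[\Lambda_\env\mid\Pi=\pi],\qquad b=\sum_\pi\rho(\pi)\pi,\qquad\tilde\Lambda=\frac1b\sum_\pi\rho(\pi)\pi\Lambda_\pi ,
\]
with $\tilde\Lambda=0$ where $b=0$. The trajectory of \psrl\ has law $b\Lambda$, and law $b\Lambda_\pi$ given $\Pi=\pi$. The trajectory of an agent that follows $\Pi$ has law $b\tilde\Lambda$. Also, $\sum_w\Lambda(w)=A^H$, since each action sequence contributes $1$. The expected regret of the episode is thus at most
\[
H\sum_wb\,(\Lambda-\tilde\Lambda)^+\le2H\sum_w\sqrt\Lambda\;b\,\big|\sqrt\Lambda-\sqrt{\tilde\Lambda}\big|
\le2H\Big(A^H\sum_wb^2\big(\sqrt\Lambda-\sqrt{\tilde\Lambda}\big)^2\Big)^{1/2}.
\]
By \eqref{eq:hell}, the bound $\pi(w)\le1$, and convexity of $y\mapsto(\sqrt y-\sqrt\Lambda)^2$,
\[
I_k(\Pi)\ge\sum_wb\sum_\pi\rho(\pi)\,\pi\,\big(\sqrt{\Lambda_\pi}-\sqrt\Lambda\big)^2\ge\sum_wb^2\big(\sqrt{\tilde\Lambda}-\sqrt\Lambda\big)^2.
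\]
Now apply \eqref{eq:budget} with $L=HM\log M$.
\end{proof}

\subsection{Concluding the Proof}

If $K\le N$, the upper bound follows from $\BR(K)\le HK$. Suppose that $K>N$. If $N=A^{H-1}$, use Lemma~\ref{lem:tree} and $A^H\le MN$. Otherwise $N=\max_{j<A}\binom{M-1}{j}$, and we use Lemma~\ref{lem:menu} with
\[
J=\sum_{i=1}^A\binom Mi=\sum_{i=1}^A\frac Mi\binom{M-1}{i-1}\le M(1+\log A)N .
\]
This proves Theorem~\ref{thm:rate}. \qed

\section{Proof of Theorem \ref{thm:eps}}

In a state aggregation distinct menus are disjoint. The upper bound therefore follows from Lemma~\ref{lem:menu} with $J=M$.

For the lower bound we use the polynomial designs of \cite{nisan1994}. For $x\in\{0,1\}^\ell$, let $Z_x\subset\mathbb F_p^2$ be the graph of $z\mapsto\sum_{i=1}^\ell x_iz^{i-1}$. Then $|Z_x|=p$, and $|Z_x\cap Z_{x'}|\le\ell-1$ for $x\ne x'$. Put $\Delta=\e p/\ell\le1/2$, and let $\theta$ be uniform on $\{0,1\}^\ell$.

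An episode of $\env_\theta$ consists of $\lfloor H/(\ell+1)\rfloor$ identical blocks, followed by stages without reward. Each block starts from the empty word. In its first $\ell$ stages the agent spells a word $x$, and the state is the current prefix. The only reward in these stages is $\Delta(1+1/p)$, paid at the last letter if $x=\theta$. The next state is a uniformly random point $u\in Z_x$. There, a safe action pays $\Delta$ and a risky action pays $2\Delta\ind\{u\notin Z_\theta\}$. Let $\psi_h$ be constant at spelling stages, and let $\psi_h(u)=u$ at the last stage of a block. This uses at most $2p^2$ cells per stage.

The aggregation is exact at the last stage of each block. The best expected reward in a block in which $x$ is spelled equals
\[
2\Delta+\Delta/p\quad\text{if }x=\theta,\qquad\qquad 2\Delta-\Delta|Z_x\cap Z_\theta|/p\quad\text{if }x\ne\theta .
\]
These numbers lie in an interval of length $\Delta\ell/p=\e$, and the unique maximum is at $x=\theta$. At a spelling stage, each optimal state-action value is a maximum of such numbers plus the common value of the later blocks. The aggregation therefore has error at most $\e$.

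With sample $\hat\theta$, \psrl\ spells $\hat\theta$ in every block, reaches a point of $Z_{\hat\theta}$, and takes the safe action. If $\hat\theta\ne\theta$, it loses more than $\Delta$ per block, and its trajectory reveals only that $\hat\theta\ne\theta$. As in Section~\ref{sec:guess}, for $K<2^\ell$ the expected number of such episodes is at least $K/2$. Since $\lfloor H/(\ell+1)\rfloor\ge H/(4\ell)$, the regret is at least $\Delta HK/(8\ell)=p\,\e HK/(8\ell^2)$. \qed

\section{Proof of Theorem \ref{thm:pool}}\label{app:pool}

Fix episode $k$ and condition on the earlier ones. By \eqref{eq:pool}, the pairs $(g^h,m_h)$ and $(g^{h+1},m_h)$ have the same law. Hence
\[
\E V_h^{g^h}(s_h)=\E\,g_h^h(m_h)=\E\,g_h^{h+1}(m_h).
\]
Moreover, $\E V_1^*(s_1)\le\E V_1^{g^1}(s_1)+\e$. Telescoping and then rounding, we get
\begin{equation}\label{eq:pooltele}
\E\Big[V_1^*(s_1)-\sum_hr_h\Big]\le\e+\sum_h\E\,\delta_h(g^{h+1})\le\e+\frac HK+\sum_h\E\,\delta_h(\bar g^{h+1}).
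\end{equation}

Fix $h$, let $\mu(m)=\Prob(m_h=m)$, and consider only cells with $\mu(m)>0$. Let $\rho$ be the law of $\bar q$, and let $\rho_m$ be the law of $\bar g^{h+1}$ given $m_h=m$. Since $\bar g^{h+1}$ has law $\rho$,
\begin{equation}\label{eq:dom}
\mu(m)\rho_m(v)\le\rho(v)\qquad\text{for all }m,v.
\end{equation}
Given $m_h$, the draw $g^{h+1}$ is independent of $(r_h,s_{h+1})$. Therefore
\begin{equation}\label{eq:indep}
\E\,\delta_h(\bar g^{h+1})=\sum_{m,v}\mu(m)\rho_m(v)\,\E[\delta_h(v)\mid m_h=m].
\end{equation}

Let $P$ be the law of the trajectory, let $P_v$ be its law given $\bar q=v$, and set
\[
z(m,v)^2=\sum_{w:\,m_h=m}\big(\sqrt{P(w)}-\sqrt{P_v(w)}\big)^2 .
\]
By \eqref{eq:hell}, $\sum_{m,v}\rho(v)z(m,v)^2\le I_k(\bar q)$. We claim that
\begin{equation}\label{eq:cond}
\E[\delta_h(v)\mid m_h=m]\le\e'+2H\,z(m,v)/\sqrt{\mu(m)} .
\end{equation}
If $P_v(m_h=m)=0$, then $z(m,v)=\sqrt{\mu(m)}$ and the claim is trivial. Otherwise, let $\alpha$ and $\beta$ be the unit vectors of square roots of $P(\cdot\mid m_h=m)$ and $P_v(\cdot\mid m_h=m)$. The number $z(m,v)$ is the distance from $\sqrt{\mu(m)}\,\alpha$ to a multiple of $\beta$, so $z(m,v)^2\ge\mu(m)(1-\langle\alpha,\beta\rangle^2)$. By \eqref{eq:hell}, the two conditional laws are within total variation distance $z(m,v)/\sqrt{\mu(m)}$. Under the second of them $\delta_h(v)$ has mean at most $\e'$, and $|\delta_h(v)|\le H$. This proves \eqref{eq:cond}.

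Substituting \eqref{eq:cond} into \eqref{eq:indep}, and applying \eqref{eq:dom} and the Cauchy--Schwarz inequality, we find
\[
\E\,\delta_h(\bar g^{h+1})\le\e'+2H\sum_{m,v}\sqrt{\rho_m(v)}\,\sqrt{\rho(v)}\,z(m,v)\le\e'+2H\sqrt{M\,I_k(\bar q)} .
\]
By \eqref{eq:pooltele}, the expected regret of the episode is at most $\e(H+1)+2H/K+2H^2\sqrt{MI_k(\bar q)}$. The theorem follows from \eqref{eq:budget}. \qed

\section{Proof of Theorem \ref{thm:tilt}}

Number the periods consecutively by $t$, across episodes. Let $\E_t$ denote expectation given all states, actions and rewards up to and including $a_t$. Actions are chosen from observed data and independent randomness, so conditioning on $a_t$ does not change the posterior. We write $c=(h,m)$ for a stage together with a cell, $q(c)$ for $q_h(m)$, and $c_t$ for the pair visited in period $t$. Define
\[
F_t(c)=\tau\log\E_t\,e^{q(c)/\tau},\qquad U_t(c)=F_t(c)-\E_t\,q(c),\qquad f_t=F_t(c_t),\qquad u_t=U_t(c_t).
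\]
The quantity $F_t(c)$ is the certainty equivalent that underlies K-learning \cite{odonoghue2021}. We have $0\le F_t(h,m)\le H-h+1$ and $0\le U_t(c)\le H$.

Let $P_t$ be the conditional law of $o_t=(r_t,s_{t+1},a_{t+1})$, where $s_{t+1}=s_1$ at the end of an episode. Since $e^{F_t(c)/\tau}$ is a martingale,
\[
\tilde P_t(o_t)=P_t(o_t)\exp\big((F_{t+1}(c_t)-f_t)/\tau\big)
\]
is also a probability law. Its density with respect to $P_t$ does not depend on $a_{t+1}$. Put
\[
d_t=\KL(P_t\|\tilde P_t),\qquad\xi=\e+\tau\log M .
\]

\subsection{Optimism}

\begin{lemma}\label{lem:opt}
If $t$ is the first period of an episode, then $\E V_1^*(s_1)\le\E f_t+\xi$. For every $t$,
\[
f_t\le\E_{\tilde P_t}[r_t+f_{t+1}]+\xi,
\]
where $f_{t+1}$ is replaced by $0$ if $t$ is the last period of an episode.
\end{lemma}

\begin{proof}
Consider any period, with stage $h$, state $s$, posterior $\rho$ on tables, and certainty equivalents $F$. Let $c(g)$ be the pair selected by the table $g$, so that $V_h^g(s)=g(c(g))$. Then
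\[
\E_{g\sim\rho}\,e^{(V_h^g(s)-F(c(g)))/\tau}\le\sum_{m=1}^M\E_{g\sim\rho}\,e^{(g_h(m)-F(h,m))/\tau}=M .
\]
The Gibbs variational inequality now gives, for every law $\nu$ on tables,
\begin{equation}\label{eq:gibbs}
\E_{g\sim\nu}V_h^g(s)\le\E_{g\sim\nu}F(c(g))+\tau\KL(\nu\|\rho)+\tau\log M .
\end{equation}
Taking $\nu=\rho$ at stage $1$ proves the first assertion.

Now let period $t$ have stage $h$. Let $\tilde\E$ be $\E_t$ reweighted by $e^{(q(c_t)-f_t)/\tau}$, so that $o_t$ has law $\tilde P_t$ under $\tilde\E$. Given the past, the weight is a function of the MDP alone. Hence \eqref{eq:bellman} yields
\begin{equation}\label{eq:tiltbell}
\tilde\E\,q(c_t)\le\tilde\E\big[r_t+V_{h+1}^q(s_{t+1})\big]+\e .
\end{equation}
If $h=H$, this suffices, because $\tilde\E\,q(c_t)-f_t$ is $\tau$ times a relative entropy and is nonnegative.

Suppose that $h<H$. Given $(r_t,s_{t+1})$, let $\rho$ be the updated posterior. The conditional law of $q$ under $\tilde\E$ is
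\[
\nu(g)=\rho(g)\exp\big((g(c_t)-F_{t+1}(c_t))/\tau\big),
\]
which is exactly the law from which the algorithm draws its next table. Thus $\E_{g\sim\nu}F_{t+1}(c(g))$ is the conditional mean of $f_{t+1}$, under both $P_t$ and $\tilde P_t$. Also, $\tau\KL(\nu\|\rho)=\E_{g\sim\nu}\,g(c_t)-F_{t+1}(c_t)$. Averaging \eqref{eq:gibbs} over $(r_t,s_{t+1})$ under $\tilde\E$ gives
\[
\tilde\E V_{h+1}^q(s_{t+1})\le\tilde\E f_{t+1}+\tilde\E\,q(c_t)-\tilde\E F_{t+1}(c_t)+\tau\log M .
\]
When this is substituted into \eqref{eq:tiltbell}, the terms $\tilde\E\,q(c_t)$ cancel, leaving $\tilde\E F_{t+1}(c_t)\le\tilde\E[r_t+f_{t+1}]+\xi$. Finally, $\tilde\E F_{t+1}(c_t)-f_t=\tau\KL(\tilde P_t\|P_t)\ge0$.
\end{proof}

\subsection{Upper Bound for On-Policy Divergences}

\begin{lemma}\label{lem:div}
For every $\lambda>0$, we have $\E\sum_td_t\ind\{u_t\le\lambda\}\le HM\lambda/\tau$.
\end{lemma}

\begin{proof}
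Fix $c$. By Jensen's inequality $F_t(c)$ is a supermartingale. Hence so are $U_t(c)$ and $W_t=\min\{U_t(c),\lambda\}$. If $c_t=c$ and $u_t\le\lambda$, then
\[
W_t-\E_tW_{t+1}\ge U_t(c)-\E_tU_{t+1}(c)=F_t(c)-\E_tF_{t+1}(c)=\tau d_t .
\]
Since $0\le W_t\le\lambda$, its expected total decrease is at most $\lambda$. Sum over the $HM$ pairs $c$.
\end{proof}

\subsection{Concluding the Proof}

Let $n=\lceil\log_2K\rceil$ and $\Gamma=2H^3M/\tau$. We will show that
\begin{equation}\label{eq:goal}
\BR(K)\le2\xi(H+1)K+(2+4n^2)\Gamma .
\end{equation}
Substituting $\tau=H\sqrt{M/K}$ and using $H+1\le2H$ then gives the theorem. Inequality \eqref{eq:goal} is trivial if $\xi>1$, so assume $\xi\le1$.

Set $\lambda_j=2^{j+1}\xi(H+1)$ for $0\le j\le n$. Since $2\xi\ge\tau\ge1/K$, we have $\lambda_n\ge H$. Within a given episode, index periods by their stage and set $f_{H+1}=0$. Let $\sigma_{-1}=1$, and let $\sigma_j$ be the first stage with $u_h>\lambda_j$, or $H+1$ if there is none. These stopping times are nondecreasing in $j$, and $\sigma_n=H+1$. For $0\le j\le n$, define
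\[
Y_j=\sum_{\sigma_{j-1}\le h<\sigma_j}(r_h+\xi)+f_{\sigma_j}\in[0,2H],\qquad
b_j=H\Big(2\,\E_{\sigma_{j-1}}\sum_{\sigma_{j-1}\le h<\sigma_j}d_h\Big)^{1/2}.
\]

If the path from $\sigma_{j-1}$ to $\sigma_j$ were generated by the kernels $\tilde P_h$, then Lemma~\ref{lem:opt} and optional stopping would show that $Y_j$ has conditional mean at least $f_{\sigma_{j-1}}$. By the chain rule, the relative entropy of the true law of this path with respect to that law is $b_j^2/(2H^2)$. Pinsker's inequality therefore gives $f_{\sigma_{j-1}}\le\E_{\sigma_{j-1}}Y_j+b_j$. Chaining these inequalities yields
\begin{equation}\label{eq:chain}
f_{\sigma_{j-1}}\le\E_{\sigma_{j-1}}\Big[\sum_{h\ge\sigma_{j-1}}r_h+\sum_{i\ge j}b_i\Big]+\xi H .
\end{equation}
Let $B_j$ be the expected sum of $b_j$ over all episodes, and let $B=\sum_jB_j$, which is finite. The case $j=0$ of \eqref{eq:chain} and the first assertion of Lemma~\ref{lem:opt} give
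\begin{equation}\label{eq:regB}
\BR(K)\le\xi(H+1)K+B .
\end{equation}

Let $K_j$ be the expected number of episodes with $\sigma_{j-1}\le H$. In all other episodes $b_j=0$. Since $u_h\le\lambda_j$ for $h<\sigma_j$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:div} give
\begin{equation}\label{eq:Bj}
B_j\le\sqrt{\Gamma K_j\lambda_j}.
\end{equation}
We have $K_0=K$. For $j\ge1$, consider an episode in which $\sigma=\sigma_{j-1}\le H$. No continuation earns more in expectation than $Q^*_\sigma(s_\sigma,a_\sigma)\le q(c_\sigma)+\e$. So \eqref{eq:chain} implies
\[
\lambda_{j-1}<u_\sigma=f_\sigma-\E_\sigma q(c_\sigma)\le\E_\sigma\sum_{i\ge j}b_i+\xi(H+1)\le\E_\sigma\sum_{i\ge j}b_i+\frac{\lambda_{j-1}}2 .
\]
Taking expectations and summing over episodes gives $K_j\lambda_j\le4B$. Summing \eqref{eq:Bj} over $j$, we obtain
\[
B\le\sqrt{\Gamma K\lambda_0}+2n\sqrt{\Gamma B}\le\frac{K\lambda_0}4+\Gamma+\frac B2+2n^2\Gamma .
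\]
Thus $B\le\xi(H+1)K+(2+4n^2)\Gamma$. Together with \eqref{eq:regB}, this proves \eqref{eq:goal}. \qed

\end{document}
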